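# Stabilizing synchrony of type-I networks by time-varying inhomogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the averaged phase model of canonical type-I neurons, we determine which excitatory networks can be held in a locally stable state arbitrarily near synchrony by a suitable weak, slow, periodic mismatch of firing rates. For a strongly connected network, the only obstructions are symmetric coupling and a conserved combination of the phases. On a directed ring of three or more neurons, constant mismatch works exactly when the inverse square roots of the weights are not the sides of a nondegenerate polygon, and zero-mean mismatch works exactly when they are. For weak noise, the highest attainable barrier against escape from a small window of radius $a$ is of order $a^3$ for almost all weights on any wiring diagram with one source. For strongly connected networks without reciprocal pairs it is of order $a^3$ unless every neuron has equal total input and output, and then it is $a^{5+o(1)}$.

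---

Whether neurons can keep firing together depends on the cells as well as on their wiring. Type-I cells, whose spikes can only be advanced by excitation, are hard to synchronize through excitatory synapses [1,2]. Bolhasani and Valizadeh [3] found a remedy for two such cells coupled by pulses. When the cells are identical, synchrony attracts from one side only, and any noise causes phase slips. A small mismatch of firing rates turns this degenerate state into a stable one and lengthens the time between slips. For the canonical phase response curve, this is possible exactly when the two synapses are unequal.

We ask what replaces this condition in a network. Heterogeneity is now known to promote synchrony in many systems [4,5], and general necessary conditions for the effect have been found [6]. For identical type-I cells, analysis of small motifs and simulations indicate that acyclic networks synchronize while feedback loops destroy synchrony [7]. Time dependence can also help, as when the frequencies of Kuramoto oscillators are shuffled [8]. Vibrational control stabilizes linear systems and networks by modulating entries of the system matrix [9,10], but here the synapses are fixed and the Jacobian at synchrony is zero. Slip rates of Kuramoto networks have been computed for given frequencies [11]. To our knowledge, there is no exact criterion for general type-I networks, and no estimate of how long the best mismatch can delay escape. We give both.

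The model is the $N$-neuron form of the averaged phase equations of Ref. [3], with $N\ge2$:

$$
d\theta_i=[\omega_i(t)+F_i(\theta)]\,dt+\sqrt{2D}\,dW_i,\qquad
F_i(\theta)=\sum_j g_{ij}\,[1-\cos(\theta_i-\theta_j)].\tag{1}
$$

Here $g_{ij}\ge0$ is the weight of the synapse $j\to i$, $g_{ii}=0$, and the $W_i$ are independent Wiener processes. Only differences matter, so we regard $\theta$ and the mismatch $\omega$ as elements of $V=\mathbb R^N/\mathbb R\mathbf 1$. This space has dimension $n=N-1$ and carries the Euclidean quotient norm. Synchrony is $\theta=0$. The mismatch is prescribed in advance and does not depend on the phases, so it cannot entrain uncoupled cells. Any attraction must come from the synapses.

We first take $D=0$. Call the network *stabilizable* if for every $\delta>0$ there is a smooth periodic mismatch with $|\omega|,|\dot\omega|\le\delta$ for which Eq. (1) has a solution $x(t)$ of the same period, with $|x|\le\delta$ and all $n$ Floquet multipliers strictly inside the unit circle. A *source* is a strongly connected component that receives no synapse from outside.

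**Theorem 1.** *The network is stabilizable if and only if it has exactly one source $S$, and either $S$ is a single neuron or both of the following hold:*

*(i) $g_{ij}\ne g_{ji}$ for some $i,j\in S$;*

*(ii) there is no nonzero $p\in\mathbb R^S$ with $\sum_ip_i=0$ and $p_ig_{ij}+p_jg_{ji}=0$ for all $i,j\in S$.*

For a mutually coupled pair, each condition reads $g_{12}\neq g_{21}$. In larger networks they differ. Failure of (i) makes the flow of the source preserve volume, while failure of (ii) makes the coupling conserve $p\cdot\theta$. The latter requires the source to be bipartite with every synapse reciprocated. Thus a single one-way synapse makes any strongly connected network stabilizable, however many feedback loops it has.

The time dependence is essential. Consider a directed ring in which neuron $i$ receives input only from neuron $i-1$, with weight $g_i>0$. Put $\ell_i=g_i^{-1/2}$.

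**Theorem 2.** *Let $N\ge3$. If*

$$
2\max_i\ell_i<\sum_i\ell_i,\tag{2}
$$

*the ring is stabilizable by mismatch of zero time average, but not by constant mismatch. If Eq. (2) fails, it is stabilizable by constant mismatch, but not by mismatch of zero time average.*

Equation (2) says that the $\ell_i$ are the sides of a nondegenerate polygon. If all synapses but one are equal, constant mismatch requires the remaining one to be at least $(N-1)^2$ times weaker. Otherwise the ring can be stabilized with neurons that are identical on average.

We now restore the noise. Let $\tau^*(a,D)$ be the supremum of the mean escape time from the window $|\theta|<a$, over all initial states and all continuous prescribed mismatches, of any size and periodic or not. The highest attainable barrier is

$$
E(a)=\limsup_{D\to0}D\ln\tau^*(a,D).\tag{3}
$$

Call the network *balanced* if $\sum_jg_{ij}=\sum_jg_{ji}$ for every $i$. A *reciprocal pair* is a pair with $g_{ij}g_{ji}>0$.

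**Theorem 3.** *The following hold for all sufficiently small $a$, with positive constants that depend on the network.*

*(a) Every network has $E(a)\le Ca^3$. A balanced network has $E(a)\le Ca^5$, and a symmetric network has $E(a)=0$.*

*(b) On any wiring diagram with one source, $E(a)\ge ca^3$ for all weights outside a proper algebraic subset.*

*(c) Let the network be strongly connected, with no reciprocal pair. If it is not balanced, then $E(a)\ge ca^3$. If it is balanced, then $E(a)=a^{5+o(1)}$ as $a\to0$.*

The lower bounds use periodic mismatch of amplitude $O(a^2)$ and period $O(1/a)$, independent of $D$. The exponent 3 is that of the saddle-node bifurcation of the pair, and almost every network with one source attains it. The exponent 5 has no counterpart for two neurons. It arises because the divergence of the flow,

$$
\operatorname{div}F(x)=\sum_{i,j}g_{ij}\sin(x_i-x_j),\tag{4}
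$$

loses its linear term in a balanced network. We show that a suitable waveform cancels the dominant nonlinear dynamics to any finite order and distributes the remaining cubic contraction over all directions. Balanced directed networks and symmetric networks synchronized about equally poorly in the simulations of Ref. [7], but they respond differently to inhomogeneity.

In summary, the effect found for two neurons in Ref. [3] extends to all networks outside an explicit list, provided the mismatch may vary in time. The results concern the averaged model (1), and the stability is local. The waveforms depend on the weights, and we give no bounds uniform in $N$. We have not removed the $o(1)$ in Theorem 3(c), or found the exponent for all exceptional weights in Theorem 3(b). The proofs are in the Supplementary Material.

---

# Supplementary Material for "Stabilizing synchrony of type-I networks by time-varying inhomogeneity"

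## Prescribed phase lags

A *profile* is a smooth path $x:[0,T]\to V$ that vanishes near both ends. Repeated periodically, it solves the noiseless Eq. (1) with

$$
\omega=\dot x-F(x).\tag{S1}
$$

A deviation $y$ obeys $\dot y=F(x+y)-F(x)$. Let $P$ be its time-$T$ map near $0$, so that $P'(0)$ is the monodromy matrix. Concatenating profiles composes their maps. Since $F$ is even, the *reversed* profile $-x(T-t)$ has the map $y\mapsto-P^{-1}(-y)$, and hence the inverse monodromy.

The Jacobian of $F$ is

$$
J(x)=\sum_{i<j}\sin(x_i-x_j)B_{ij},\qquad B_{ij}y=(y_i-y_j)u_{ij},\qquad u_{ij}=g_{ij}e_i+g_{ji}e_j,\tag{S2}
$$

and $\operatorname{tr}B_{ij}=g_{ij}-g_{ji}$.

For a set $\mathcal L$ of operators on $V$, let $G(\mathcal L)$ consist of the finite products of $e^{tA}$ with $A\in\mathcal L$ and $t\in\mathbb R$. We use two standard facts.

- $G(\mathcal L)$ is the connected Lie group whose Lie algebra is generated by $\mathcal L$ [12].
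- A completely reducible Lie algebra of real matrices is the direct sum of its center and its commutator subalgebra [13].

The *blocks* of $\mathcal L$ are the successive quotients of a maximal chain of common invariant subspaces. The following lemma is in the spirit of the trace criterion of Ref. [9].

**Lemma 1.** *If some element $A$ of a linear space $\mathcal L$ has negative trace on every block of $\mathcal L$, then $G(\mathcal L)$ contains an operator of spectral radius less than one.*

*Proof.* Replace each operator by its block-diagonal part. This does not change the spectra of products of exponentials, and it makes the generated Lie algebra completely reducible. Write $A=Z+A'$, with $Z$ central and $A'$ a sum of commutators. Then $Z$ has negative trace on every block.

On a block, $Z$ commutes with an irreducible family, so its minimal polynomial is irreducible over $\mathbb R$. Its eigenvalues there have a common real part, which must be negative. Thus $e^Z\in G(\mathcal L)$ is the required operator. ∎

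*Proof of Theorem 1.* For necessity, note that each source evolves independently of the other neurons. If there are two sources $S,S'$, the linearized flow on the quotient $\mathbb R^{S\cup S'}/\mathbb R\mathbf 1$ fixes the indicator vector of $S$. If $|S|>1$ and (i) fails, the linearized flow on $\mathbb R^S/\mathbb R\mathbf 1$ has determinant one. If (ii) fails, it conserves $p\cdot y$. In each case some multiplier has modulus at least one.

For sufficiency, let $\mathcal G_\delta$ be the set of monodromies of profiles with $|x|,|\dot x|,|\ddot x|\le\delta$. By concatenation and reversal it is a group. By Eq. (S1), it suffices to find in each $\mathcal G_\delta$ an operator of spectral radius less than one.

Fix a smooth ramp $\phi:[0,1]\to[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. For $|v|\le\delta$, let $M_T$ be the linear propagator along $\phi(t/T)v$. It is the value at $s=1$ of the solution of $dM/ds=TJ(\phi(s)v)M$ with $M(0)=I$. Hence it is analytic in $T\in\mathbb R$, and $M_0=I$.

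For large $T$, the profile that ramps up to $v$, waits for a time $s$, and ramps down satisfies the required bounds. Its monodromy is $\tilde Me^{sJ(v)}M_T$, with $\tilde M$ independent of $s$. Multiplying by the inverse of the case $s=0$, and taking inverses for $s<0$, gives

$$
\exp\!\big(sM_T^{-1}J(v)M_T\big)\in\mathcal G_\delta\qquad(s\in\mathbb R).
$$

By analyticity in $T$, the linear span of these generators contains their value $J(v)$ at $T=0$. The functions $\sin(v_i-v_j)$, $i<j$, are linearly independent on any ball, so this span contains $\mathcal L=\operatorname{span}\{B_{ij}\}$. Therefore $\mathcal G_\delta\supset G(\mathcal L)$.

Order the strongly connected components so that inputs to each come only from itself and earlier ones. This makes $\mathcal L$ block triangular, with diagonal spaces $\mathbb R^S/\mathbb R\mathbf 1$ (omitted if $|S|=1$) and $\mathbb R^C$ for the other components $C$. The only pairs that act on the space of $C$ are those joined by a synapse $j\to i$ with $i\in C$. They act by Eq. (S2), with $y_j=0$ if $j\notin C$.

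We claim that each diagonal space is irreducible. Let $U\ne0$ be an invariant subspace of it. A nonzero $y\in U$ has $y_i\neq y_j$ across one of these synapses, so the corresponding $u_{ij}$ lies in $U$. Whenever $j\to i$ and $u_{ij}\in U$, every other acting pair $\{i,k\}$ gives

$$
B_{ik}u_{ij}=g_{ij}u_{ik}\in U.
$$

Repeating this along the synapses of $C$ shows that $U$ contains $u_{ij}$ for every acting pair. A functional $p$ that annihilates $U$ therefore satisfies $p_ig_{ij}+p_jg_{ji}=0$ on these pairs.

If $C=S$, then also $\sum p_i=0$, and (ii) gives $p=0$. If $C\neq S$, a synapse entering $C$ at $i$ forces $p_i=0$. Zeros of $p$ propagate along synapses, so again $p=0$. This proves the claim.

Finally, each block has some $B_{ij}$ with nonzero trace that acts as zero on the other blocks. For $S$ it is supplied by (i), and for any other component by an entering synapse. A signed sum of these operators satisfies the hypothesis of Lemma 1. ∎

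## Directed rings

*Proof of Theorem 2.* Write $w_i=x_i-x_{i-1}$, so that $\sum_iw_i=0$. Whenever a neuron is singled out, we label it $1$ and put $\Sigma=\sum_{i\ge2}\ell_i$.

*Constant mismatch.* A nonconstant periodic solution of an autonomous equation has a multiplier equal to one, so we need a linearly stable fixed point. Any $x$ is a fixed point for $\omega=-F(x)$. With $b_i=-g_i\sin w_i$, the characteristic polynomial of $J(x)$ on $V$ is

$$
h(\lambda)=\frac{\Pi(\lambda)-\Pi(0)}{\lambda},\qquad \Pi(\lambda)=\prod_i(\lambda+b_i).
$$

If $x$ is stable, $h$ has positive coefficients. Then $\Pi'>0$ on $[0,\infty)$, so at most one $b_i$ is nonpositive. For small $x$ we may therefore assume $w_i=-v_i<0$ for $i\ge2$, and $w_1=\sum_{i\ge2}v_i$. The condition $h(0)>0$ becomes $1/|b_1|>\sum_{i\ge2}1/b_i$, that is,

$$
\frac{\ell_1^2}{\sin w_1}>\sum_{i\ge2}\frac{\ell_i^2}{\sin v_i}.\tag{S3}
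$$

A condition of the same form is known for undirected cycles; see Ref. [14].

For this sign pattern, Eq. (S3) is also sufficient. A root $\lambda\neq0$ with $\operatorname{Re}\lambda\ge0$ would satisfy

$$
\frac{\lambda}{|b_1|}=1-\prod_{i\ge2}\zeta_i,\qquad \zeta_i=(1+\lambda/b_i)^{-1}.
$$

Since $|\zeta_i|\le1$ and $|1-\zeta_i|\le|\lambda|/b_i$, this gives $1/|b_1|\le\sum_{i\ge2}1/b_i$, contrary to Eq. (S3).

By the Cauchy–Schwarz inequality, the right side of Eq. (S3) is at least $\Sigma^2/w_1$. Stable points arbitrarily near synchrony thus require $\ell_1\ge\Sigma$ for some choice of neuron 1. Conversely, suppose $\ell_1\ge\Sigma$, and choose $\sin v_i=t\ell_i$ with $t>0$ small. The right side of Eq. (S3) is $\Sigma/t$. Because $N\ge3$, we have $\sin w_1<\sum\sin v_i=t\Sigma$, so Eq. (S3) holds.

*Zero-mean mismatch.* By Eq. (S1), zero mean is equivalent to $\int F(x(t))\,dt=0$ in $V$. For $p$ with $\sum p_i=0$, put

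$$
f_p(x)=p\cdot F(x)=2\sum_ip_i\ell_i^{-2}\sin^2(w_i/2).
$$

Suppose $\ell_1\ge\Sigma$, and take $p=(-\Sigma,\ell_2,\dots,\ell_N)$. Since $|\sin(w_1/2)|\le\sum_{i\ge2}|\sin(w_i/2)|$, the Cauchy–Schwarz inequality gives $f_p\ge0$ everywhere. Zero mean forces $f_p(x(t))\equiv0$. The gradient $p^{\mathsf T}J(x(t))$ then vanishes along the solution, so one multiplier equals one.

Now suppose Eq. (2) holds. We show that for every $p\ne0$ with zero sum, the quadratic form $\sum p_iw_i^2/\ell_i^2$ takes a negative value. Let $p_1<0$. If another $p_k\le0$, take $w=e_1-e_k$. Otherwise take $w_i=-\ell_i^2/p_i$ for $i\ge2$. Then $w_1\ge\Sigma^2/|p_1|$, and the form equals $w_1(1-|p_1|w_1/\ell_1^2)<0$.

It follows that, for any $\delta>0$, the vectors $F(v)$ with $|v|\le\delta$ lie in no closed half-space through the origin. Hence the nonnegative combinations of finitely many of them, $F(v^{(k)})$, fill $V$.

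Start with a stabilizing profile from Theorem 1. For each $k$, append a profile that ramps slowly to $v^{(k)}$, waits for a time $s_k$, and ramps down. Follow it by its reverse. The monodromy is unchanged, while $\int F\,dt$ becomes a fixed vector plus $2\sum_ks_kF(v^{(k)})$. Suitable $s_k\ge0$ make this zero. ∎

## Mean escape times

**Lemma 2.** *If $\operatorname{div}F\ge-\lambda$ on $|x|\le2a$, where $\lambda>0$, then $E(a)\le27\lambda a^2$.*

*Proof.* Let $L$ be a global Lipschitz constant of $F$. Fix a mismatch, a starting time, and a starting point $x_0$ in the window. Divide an interval of length $T=3/\lambda$ into equal steps of length $h$, with $Lh\le1$. Put $R_0=\{x_0\}$. Obtain $R_{k+1}$ by transporting $R_k$ with the noiseless flow for one step and adding the closed ball of radius $3a\lambda h$.

Each point of $R_k$ is reached by a path that, on each step, is a noiseless trajectory plus a displacement growing linearly at speed at most $3a\lambda$. Such a path solves $\dot x=\omega+F(x)+u$ with $|u|\le3a\lambda(1+Lh)\le6a\lambda$.

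Suppose all these paths stay in $|x|<2a$. Let $r_k\le2a$ be the radius of the ball with the same volume as $R_k$. Liouville's formula and the Brunn–Minkowski inequality give

$$
r_{k+1}\ge e^{-\lambda h/n}r_k+3a\lambda h\ge r_k+a\lambda h.
$$

The final radius is then at least $3a$, a contradiction. So one of these paths, with forcing $u$, reaches $|x|\ge2a$.

By Gronwall's inequality, the noisy trajectory stays within $a$ of that path, and hence escapes, if

$$
\sup_{t\le T}\Big|\sqrt{2D}\,W(t)-\int_0^tu\Big|\le ae^{-LT}.
$$

The Cameron–Martin formula, symmetry of $W$, and Jensen's inequality bound the probability of this event below by

$$
\exp\Big(-\frac1{4D}\int_0^T|u|^2\Big)\Pr\Big(\sup_{t\le T}|\sqrt{2D}\,W(t)|\le ae^{-LT}\Big)\ge\tfrac12e^{-27\lambda a^2/D}.
$$

The last inequality holds for small $D$, uniformly in the mismatch, the starting time and $x_0$. The Markov property now gives $\tau^*\le2Te^{27\lambda a^2/D}$. ∎

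*Proof of Theorem 3(a).* By Eq. (4), we may take $\lambda=Ca$ in general, $\lambda=Ca^3$ for a balanced network, and any $\lambda>0$ for a symmetric one. Also $E(a)\ge0$, as one sees by taking $\omega=0$ and $\theta(0)=0$. ∎

For the lower bounds, fix a profile $\xi$ and set $x(t)=\epsilon\xi(\epsilon t)$. The mismatch (S1) is then $O(\epsilon^2)$. Write $\theta=x+\epsilon z$ and $s=\epsilon t$. Without noise,

$$
\frac{dz}{ds}=\frac{F(\epsilon\xi+\epsilon z)-F(\epsilon\xi)}{\epsilon^2}=K(\xi)z+\tfrac12K(z)z+O(\epsilon^2),\tag{S4}
$$

where

$$
(K(x)y)_i=\sum_jg_{ij}(x_i-x_j)(y_i-y_j).\tag{S5}
$$

In these variables the noise strength is $D/\epsilon^3$. The period map $P_\epsilon$ of Eq. (S4) fixes $0$ and is analytic in $(z,\epsilon^2)$ near the origin.

**Lemma 3.** *Fix $\xi$ and a norm $\|\cdot\|$. There are $r_0,c_0,c>0$ with the following property for small $a$ and $\epsilon=c_0a$. If $0<\kappa<1$, $0<r\le r_0$, and $\|P_\epsilon(z)\|\le(1-\kappa)\|z\|$ for $\|z\|\le r$, then $E(a)\ge c\kappa r^2a^3$.*

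*Proof.* Choose $r_0\le1$ so that noiseless trajectories starting in $\|z\|\le r_0$ stay in $\|z\|\le1$ for one period, for all small $\epsilon$. Choose $c_0$ so that $\|z\|\le2$ implies $|\theta|<a$. On this ball, Eq. (S4) has a Lipschitz constant independent of $\epsilon$.

Let $\beta_k$ be the largest displacement of the rescaled Wiener process during period $k$. The $\beta_k$ are independent and identically distributed, with Gaussian tails. By Gronwall's inequality, during a period that starts in $\|z\|\le r_0$, noise displaces the trajectory by at most $\eta_k=C\sqrt{D/\epsilon^3}\,\beta_k$, provided $\eta_k\le1$.

Group the periods into runs of $q=\lceil1/\kappa\rceil$. Suppose a run starts with $\|z\|\le r/2$ and has $\sum\eta_k\le r/4$. Then $\|z\|\le3r/4$ after each period, and no escape occurs. At the end of the run, $\|z\|\le r/(2e)+r/4\le r/2$.

If instead $\sum\eta_k>r/4$, then $\sum\beta_k^2\ge c'r^2\epsilon^3/(qD)$. By the exponential Markov inequality, this has probability at most $2^q\exp[-c''r^2\epsilon^3/(qD)]$. The mean number of runs before this first happens is at least the reciprocal of that bound, minus one. Letting $D\to0$ and using $q\le2/\kappa$ proves the lemma. ∎

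Let $\mathcal K=\{K(x):x\in V\}$. A profile $\phi(s)v$ has $P_0'(0)=\exp(K(v)\int\phi)$, so every element of $G(\mathcal K)$ is $P_0'(0)$ for some profile. If one such element has spectral radius less than one, it is a contraction in a suitable norm. Lemma 3 then applies with $\kappa$ and $r$ independent of $\epsilon$. By Lemma 1,

$$
E(a)\ge ca^3\quad\text{if some }K(x)\text{ has negative trace on every block of }\mathcal K.\tag{S6}
$$

*Proof of Theorem 3(b).* The Jacobian determinant of

$$
x\mapsto\big(\operatorname{tr}K(x),\operatorname{tr}K(x)^2,\dots,\operatorname{tr}K(x)^n\big)
$$

is a polynomial in $x$ and the weights of the diagram. A diagram with one source contains a spanning tree directed away from its root. Give its edges weight one and all other edges weight zero. Then $K(x)$ is triangular, and its eigenvalues $x_i-x_{\mathrm{parent}(i)}$ are coordinates on $V$. The determinant is a nonzero multiple of their Vandermonde determinant, so the polynomial is not zero.

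For weights outside a proper algebraic subset, the image of this map therefore contains an open set. Consequently, no nonzero symmetric polynomial vanishes on the spectra of all the $K(x)$.

Suppose the traces of $K(x)$ on the blocks of $\mathcal K$ were linearly dependent as functions of $x$. Then there would be a fixed $\alpha\ne0$ such that the eigenvalues of each $K(x)$, suitably ordered, satisfy $\sum_i\alpha_i\lambda_i=0$. The nonzero symmetric polynomial $\prod_\sigma\sum_i\alpha_i\lambda_{\sigma(i)}$, with the product over all permutations, would vanish on every spectrum. This is impossible. The block traces are thus independent, so some $x$ makes them all negative, and Eq. (S6) applies. ∎

## Networks without reciprocal pairs

In this section the network is strongly connected and $g_{ij}g_{ji}=0$ for all $i,j$. In particular $n\ge2$.

**Lemma 4.** *The operators $K(x)$ have no common invariant subspace in $V\otimes\mathbb C$ other than zero and the whole space.*

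*Proof.* We work on $\mathbb C^N$. Define

$$
K_l=K(e_l),\quad d_l=\sum_jg_{lj},\quad O_l=\{i:g_{il}>0\},\quad \Lambda_l(y)=\sum_jg_{lj}(y_l-y_j).
$$

Then

$$
K_ly=\Lambda_l(y)\,e_l+\sum_{i\in O_l}g_{il}(y_l-y_i)\,e_i.
$$

Since there are no reciprocal pairs, $K_le_i=-g_{il}e_i$ for $i\in O_l$, and $\Lambda_lK_l=d_l\Lambda_l$. The rank of $K_l$ is at most $|O_l|+1$. It follows that $K_l$ is diagonalizable, its only positive eigenvalue is the simple eigenvalue $d_l$, and its negative eigenspaces span $\mathbb C^{O_l}$.

Let $U$ be an invariant subspace strictly containing $\mathbb C\mathbf 1$. Let $X$ be the set of $l$ for which $\Lambda_l$ does not vanish on $U$. At a neuron outside $X$, each $y\in U$ equals a weighted average of its values at the presynaptic neurons. By strong connectivity and the maximum principle, $X$ is nonempty and each $y\in U$ is determined by its values on $X$. In particular, the vectors $e_k$ with $k\notin X$ are independent in $\bar V=\mathbb C^N/U$.

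The spectral projector of $K_l$ for $d_l$ is a polynomial in $K_l$ and has kernel $\ker\Lambda_l$. For $l\in X$ its range therefore lies in $U$, so $d_l$ is not an eigenvalue on $\bar V$. Hence, for every $l$,

$$
\operatorname{tr}_{\bar V}K_l\le d_l\,\mathbb 1_{l\notin X}-\sum_{k\in O_l\setminus X}g_{kl}.\tag{S7}
$$

Sum over $l$. The left sides add to zero because $\sum_lK_l=K(\mathbf 1)=0$. The right sides add to zero by the definition of $d_k$. Thus equality holds for every $l$, and the image of $\mathbb C^{O_l}$ in $\bar V$ is spanned by the $e_k$ with $k\in O_l\setminus X$.

Every neuron has an input. So for each $i\in X$, the space $U$ contains a vector $h_i$, necessarily unique, that agrees with $e_i$ on $X$. Moreover,

$$
\operatorname{supp}h_i\subset O_l\quad\text{whenever }l\to i.\tag{S8}
$$

By the maximum principle $h_i\ge0$. It is positive at each $k$ that can be reached from $i$ by a path whose later vertices all lie outside $X$.

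Suppose some neuron is outside $X$, and choose a synapse $k\to j$ with $k\notin X$ and $j\in X$. Let $Y$ consist of $k$ and all neurons that reach $k$ by a path whose later vertices lie outside $X$.

We check that $i\in Y$ and $l\to i$ imply $l\in Y$. For $i\notin X$ this is immediate. For $i\in X$ we have $h_i(k)>0$, so Eq. (S8) gives $l\to k$. By strong connectivity, $Y$ contains every neuron. In particular $h_j(k)>0$, and Eq. (S8) with $l=k$ gives $k\in O_k$, which is false.

Thus $X$ contains every neuron, $h_i=e_i$ for all $i$, and $U=\mathbb C^N$. ∎

If the network is not balanced, $\operatorname{tr}K(x)=\sum_{i,j}g_{ij}(x_i-x_j)$ is not identically zero. Lemma 4 and Eq. (S6) then prove the first assertion of Theorem 3(c).

Assume from now on that the network is balanced, so every $K(x)$ is traceless. We use the following consequence of the classification, due to Cartan and to Kobayashi and Nagano, of irreducible Lie algebras with nonzero first prolongation [15,16].

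> If an irreducible complex Lie algebra $\mathfrak g\subset\mathfrak{sl}(n,\mathbb C)$ admits a nonzero linear map $K:\mathbb C^n\to\mathfrak g$ with $K(x)y=K(y)x$, then $\mathfrak g$ is $\mathfrak{sl}(n,\mathbb C)$ or the full symplectic algebra of a nondegenerate alternating form.

By Eq. (S5) and Lemma 4, this applies to the complexification of the Lie algebra generated by $\mathcal K$. In the symplectic case the form can be taken real, since its real and imaginary parts are invariant and a nonzero invariant form is nondegenerate.

Hence $G(\mathcal K)$ is $SL(V)$ or $Sp(V)$. It contains a compact group $H$, namely $SO(n)$ or $U(n/2)$, that acts irreducibly on $V$. Every $H$-equivariant map $V\to V$ is odd. Indeed, either $-I\in H$, or $H=SO(n)$ with $n\ge3$ and the equivariant maps have the form $f(|z|)z$.

Call a profile *$m$-idle* if $P_0(z)=z+O(|z|^{m+1})$. In addition to concatenation and reversal we use rescaling. By Eq. (S4), the profile $\mu^{-1}\xi(s/\mu)$, with $\mu>0$, has the map $\mu^{-1}P_0(\mu z)$. The next lemma combines the convex-cone method of geometric control [17] with cancellation order by order, as in dynamical decoupling [18].

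**Lemma 5.** *For every $m\ge1$, any profile can be made $m$-idle by appending another profile.*

*Proof.* For $m=1$, append the reverse. Let $m\ge2$ and assume the claim for $m-1$. Let $\mathcal C$ be the set of degree-$m$ terms $Q$ in the maps of $(m-1)$-idle profiles. Concatenation adds these terms and rescaling multiplies them by $\mu^{m-1}$, so $\mathcal C$ is a nonempty convex cone. It suffices to prove $\mathcal C=-\mathcal C$, since any remaining term $Q$ can then be canceled.

Reversal replaces $Q(z)$ by $Q(-z)$. This settles odd $m$.

Let $m$ be even and $Q\in\mathcal C$. For $R\in H$, take a profile with linear part $R$, and append another to make it $(m-1)$-idle. Denote the resulting degree-$m$ term by $Q_0$. Insert between the two parts an $(m-1)$-idle profile with term $tQ$, $t>0$. The result is $(m-1)$-idle with term $Q_0+tQ_R$, where $Q_R(z)=R^{-1}Q(Rz)$. Dividing by $t$ and letting $t\to\infty$ shows that $Q_R$ lies in the closure of $\mathcal C$.

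The Haar average of $Q_R$ over $H$ is even and equivariant, so it is zero. A linear functional that is nonnegative on $\mathcal C$ is therefore nonnegative on all $Q_R$ and has mean zero. By continuity in $R$, it vanishes on $Q_I=Q$. Thus $\mathcal C$ lies in no closed half-space of its span through the origin. Being a convex cone, it equals its span. ∎

*Proof of Theorem 3(c), balanced case.* Liouville's formula and Eq. (4) give

$$
\ln\det P_\epsilon'(0)=\epsilon^2\mathcal T(\xi)+O(\epsilon^4),\qquad
\mathcal T(\xi)=-\frac16\int\sum_{i,j}g_{ij}(\xi_i-\xi_j)^3\,ds.\tag{S9}
$$

The quantity $\mathcal T$ adds under concatenation, changes sign under reversal, and is multiplied by $\mu^{-2}$ under rescaling.

We first find, for each $m$, an $m$-idle profile with $\mathcal T<0$. The cubic form in Eq. (S9) is not zero, since its coefficient of $\xi_i^2\xi_j$ is proportional to $g_{ij}-g_{ji}$. A suitable profile $\phi(s)v$ with $\int\phi=0$ and $\int\phi^3\neq0$ is therefore 1-idle and has $\mathcal T\ne0$.

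Now let $\xi$ be $(m-1)$-idle with $\mathcal T(\xi)\neq0$. Its rescaling by $\mu=2$ and its $2^{m-1}$-fold repetition have the same map through degree $m$. By Lemma 5, appending one and the same profile makes both $m$-idle. Their values of $\mathcal T$ differ by $(2^{m-1}-\tfrac14)\mathcal T(\xi)$, so one of them is nonzero. This completes the induction. Reversal preserves idleness, so we may take $\mathcal T<0$.

Next we turn this contraction of volume into contraction in every direction. For an $m$-idle profile, write

$$
P_\epsilon'(0)=I+\epsilon^2A+O(\epsilon^4).
$$

The matrices $A$ add under concatenation of such profiles, and $\operatorname{tr}A=\mathcal T$. Take the profile just found. The Haar average of $R^{-1}AR$ commutes with the irreducible group $H$. As in Lemma 1, all its eigenvalues have real part $\mathcal T/n<0$. By approximation, some finite sum $\sum_kR_k^{-1}AR_k$ also has its spectrum in the open left half-plane.

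For each $k$, take a profile with linear part $R_k$ and append another to make it $m$-idle. Insert $q$ copies of our profile between the two parts. The result is $m$-idle, with matrix $qR_k^{-1}AR_k+A_k$, where $A_k$ does not depend on $q$. Concatenating over $k$ and taking $q$ large gives an $m$-idle profile whose matrix $A_*$ has its spectrum in the open left half-plane.

Choose an inner product with $\langle z,A_*z\rangle\le-3c\|z\|^2$. By analyticity in $(z,\epsilon^2)$, for small $\epsilon$ and $z$,

$$
\|P_\epsilon(z)\|\le\big(1-2c\epsilon^2+C\epsilon^2\|z\|+C\|z\|^m\big)\|z\|.
$$

Lemma 3 applies with $\kappa=c\epsilon^2$ and $r=c'\epsilon^{2/m}$. Together with Theorem 3(a), it gives

$$
c_m\,a^{5+4/m}\le E(a)\le Ca^5
$$

for every $m$ and all $a$ below a threshold depending on $m$. Hence $E(a)=a^{5+o(1)}$. ∎
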